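\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\hat}{\widehat}
\numberwithin{equation}{section}

\title{Mallows model averaging under moment conditions:\\ A sharp oracle inequality and minimax rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mallows model averaging (MMA) combines $M$ least squares estimators by minimizing the $C_p$ criterion over the simplex. For errors with four finite moments and an unrestricted mean, the best available uniform oracle inequality has a leading constant above one and a remainder of order $M^2/n$. The remainder $M/n$ with leading constant one is known only for sub-Gaussian errors with known variance. We prove that four moments suffice. Our inequality holds for arbitrary candidate models, compares MMA with the best weights in hindsight, and allows any variance estimator. We then consider large candidate sets, a bounded mean, and errors with $q\geq4$ moments. We find the minimax excess risk of weight selection and show that MMA attains it. When $M$ exceeds $\sqrt n$, the rate differs from the classical rate of convex aggregation. The upper and lower bounds match for every $M$ when $q>4$. For $q=4$ they match outside the range $\sqrt n<M<\sqrt n(\log n)^{3/2}$, inside which they differ by at most a factor of order $(\log n)^{1/3}$. The upper bounds extend to affine estimators.
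\end{abstract}

\tableofcontents

\section{Introduction}

Model averaging (MA) replaces the choice of one fitted model by a weighted combination of several. For least squares fits, a standard way to choose the weights is to minimize the $C_p$ criterion of \citet{Mallows} over the simplex. This procedure, Mallows model averaging (MMA), goes back to \citet{Blaker} for two models and to \citet{Hansen} for nested families. \citet{Wan} and \citet{Zhang} gave conditions for its asymptotic optimality (AOP) with non-nested candidates. They need only four moments of the errors.

Finite-sample theory is more recent. Let $R_n^*$ be the smallest risk of a fixed convex combination of $M$ candidates. \citet{Bellec} obtained an excess risk of order $\sqrt{(\log M)/n}$ for Gaussian errors and a bounded mean. Under four moments, Theorem~1 of \citet{Peng25} bounds the risk of MMA, for each $0<\delta\leq1$, by
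\begin{equation}\label{eq:old}
(1+C\delta)R_n^*+C\left\{\frac{M}{\delta n}+\frac{M^2}{n}+\frac{\E(\hat\sigma^2-\sigma^2)^2}{\delta}\right\},
\end{equation}
where $\hat\sigma^2$ is the variance estimator in the criterion. Proposition~1 of that paper gives an excess risk of order $\sqrt{M/n}$ for a bounded mean. Later, \citet{Peng26} showed that the excess risk is $O(M/n)$ if the errors are i.i.d.\ sub-Gaussian with known variance. Under the same assumptions, for a bounded mean and $M>\sqrt n$, that paper obtains the rate $\sqrt{\log(eM/\sqrt n)/n}$ of \citet{Tsybakov}. These results leave two questions.

\emph{Does the term $M^2/n$ reflect a real cost of heavy tails?} The analysis in \citet{Peng26} rests on chaining with exponential tail bounds, which fail under moment conditions. It therefore does not decide whether \eqref{eq:old} can be improved in the setting of the AOP literature.

\emph{What is the optimal excess risk for large candidate sets under moment conditions?} The bound $\sqrt{M/n}$ stops being informative at $M=n$, whereas the sub-Gaussian rate allows nearly exponentially many candidates. Lower bounds with Gaussian errors cannot locate the truth between the two.

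\subsection{Contributions}

First, we replace \eqref{eq:old}, under the same assumption, by
\[
R_n^*+C\left\{\frac{M\wedge n}{n}+\E(\hat\sigma^2-\sigma^2)^2\right\}.
\]
The leading constant is one, the term $M^2/n$ disappears, and no factor $1/\delta$ remains. Theorem~\ref{thm:main} is somewhat stronger: its benchmark is the expected loss of the best weights in hindsight, and $M$ is replaced by the linear dimension of the candidate set. It also contains the $M/n$ risk bound of \citet[Theorem~2]{Peng26}, without requiring sub-Gaussian tails, identical distributions or a known variance.

Second, we prove a minimax lower bound for a bounded mean and $q\geq4$ moments (Theorem~\ref{thm:lower}). For $q=4$, its order is $M/n$ up to $M=\sqrt n$, then $(M/n^2)^{1/3}$ up to $M=n$, and then $n^{-1/3}$ for as long as $M$ is polynomial in $n$. Thus the sub-Gaussian rate cannot be extended to moment classes when $M/\sqrt n\to\infty$ and $\log M=o(n)$.

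Third, we show that ordinary MMA attains this lower bound without knowledge of $q$ (Theorem~\ref{thm:upper}). The only case left unresolved is $q=4$ with $\sqrt n<M<\sqrt n(\log n)^{3/2}$, where our bounds differ by at most a factor of order $(\log n)^{1/3}$.

\subsection{Other related work}

\emph{Estimation with heavy-tailed errors.} \citet{Baraud} studied model selection on a fixed design under moment conditions. For random designs, the effect of heavy tails on aggregation and least squares is examined by \citet{Audibert} and \citet{HanWellner}. In sparse sequence models, polynomial tails are known to change the minimax rate because large errors imitate the signal \citep{Comminges,Neumann}. Our lower bound uses this mechanism. Rank-one projections appear in a lower bound for model selection aggregation in \citet{Bellec}.

\emph{Origins of the proof techniques.} As in \citet{Bellec} and \citet{Peng26}, we start from the strong convexity of the criterion. This leads to an offset process in the sense of \citet{Liang}. We decouple the process by random selectors, a device of \citet{BT}. The lower bound on its quadratic part follows the PAC-Bayesian method of \citet{AC}, \citet{Oliveira} and \citet{Mourtada}, with a small-ball estimate in the spirit of \citet{RV} as input. For large $M$ we use Maurey's sampling argument, which is standard in convex aggregation \citep{Lecue,Peng26}. We also adapt the constraint-freezing walk that \citet{LM} introduced in discrepancy theory.

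\subsection{Organization}

Section~\ref{sec:setup} describes the model and the estimator. Section~\ref{sec:general} states the oracle inequality and its consequences. Section~\ref{sec:large} gives lower and upper bounds for large candidate sets, and Section~\ref{sec:discuss} lists what remains open. All proofs are in the Appendix.

\section{Problem setup}\label{sec:setup}

\subsection{Setup and notation}

We observe $y=\mu+\eps\in\R^n$, where $n\geq3$ and $\mu$ is unknown. The errors $\eps_1,\ldots,\eps_n$ are independent, with mean zero and common variance $\sigma^2>0$. They need not be identically distributed or symmetric.

\begin{assumption}\label{ass:q}
For some $q\geq4$ and $\kappa_q<\infty$, we have $\E|\eps_i|^q\leq\kappa_q\sigma^q$ for all $i$.
\end{assumption}

The case $q=4$ is the assumption of \citet{Peng25}, and we write $\kappa=\kappa_4\geq1$. The loss of an estimator is $L_n(\hat\mu,\mu)\triangleq n^{-1}\|\hat\mu-\mu\|^2$, and its risk is $R_n(\hat\mu,\mu)\triangleq\E L_n(\hat\mu,\mu)$. Let $\mathbb B_2^L\triangleq\{\mu:\|\mu\|^2\leq nL\}$. We write $\|\cdot\|_{\op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $e_i$ for the canonical basis vectors. The relation $a\lesssim b$ means $a\leq Cb$, where $C$ depends only on the quantities allowed in the result being proved. We write $a\asymp b$ if $a\lesssim b$ and $b\lesssim a$.

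\subsection{MMA with general candidate models}

We consider $M\geq2$ candidates, not necessarily distinct, of the form
\begin{equation}\label{eq:cand}
\hat\mu_m=A_my+b_m,\qquad \|A_m\|_{\op}\leq\phi,\qquad m=1,\ldots,M,
\end{equation}
where $A_m$ and $b_m$ are nonrandom and $\phi\geq1$. Our main interest is the \emph{least squares case}, in which $A_m=P_m$ is the orthogonal projection onto a subspace $\mathbb V_m$, $b_m=0$ and $\phi=1$.

For $w$ in the simplex $\cW\triangleq\{w\in[0,1]^M:\sum_mw_m=1\}$, put $\hat\mu_w\triangleq\sum_mw_m\hat\mu_m$ and $A_w\triangleq\sum_mw_mA_m$. Let $\hat\sigma^2$ be any estimator of $\sigma^2$, possibly computed from $y$. The MMA weight vector $\hat w$ is any measurable minimizer over $\cW$ of
\begin{equation}\label{eq:cp}
C_n(w)\triangleq\|y-\hat\mu_w\|^2+2\hat\sigma^2\tr A_w.
\end{equation}
The optimal MA risk and the regret of MMA are
\[
R_n^*\triangleq\min_{w\in\cW}R_n(\hat\mu_w,\mu),\qquad
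\cE_n\triangleq\E\Big[L_n(\hat\mu_{\hat w},\mu)-\min_{w\in\cW}L_n(\hat\mu_w,\mu)\Big].
\]
Since $R_n(\hat\mu_{\hat w},\mu)\leq R_n^*+\cE_n$, every upper bound on $\cE_n$ gives an oracle inequality with leading constant one.

Let $d\leq M$ be the dimension of the linear span of the pairs $(A_m,b_m)$. Let $r\leq n$ be the dimension of the sum of the column spaces of the $A_m$. Variance estimation enters our bounds only through
\[
V_n\triangleq\frac rn\cdot\frac{\E(\hat\sigma^2-\sigma^2)^2}{\sigma^2}.
\]

\section{General candidate models}\label{sec:general}

\subsection{Oracle inequality}

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass:q} holds with $q=4$. There is an absolute constant $C$ such that, for every $\mu\in\R^n$, every candidate set \eqref{eq:cand} and every $\hat\sigma^2$,
\begin{equation}\label{eq:main}
\E L_n(\hat\mu_{\hat w},\mu)\leq\E\min_{w\in\cW}L_n(\hat\mu_w,\mu)+C\phi\left\{\frac{\kappa\sigma^2(d\wedge n)}{n}+V_n\right\}.
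\end{equation}
\end{theorem}

No condition is placed on the dimensions of the models, their leverages or the angles between them. The order $(M\wedge n)/n$ cannot be improved by any estimator; see Theorem~\ref{thm:lower}(i). The dimension $d$ can be far smaller than $M$: for all subsets of $p$ orthogonal regressors, $M=2^p$ and $d=p$. Table~\ref{tab} compares \eqref{eq:main} with earlier results.

\begin{table}[ht]
\centering
\caption{Risk bounds for MMA that hold uniformly over $\mu\in\R^n$.}\label{tab}
\begin{tabular}{lllcc}
\toprule
Article & Errors & Variance & Leading constant & Remainder\\
\midrule
\citet{Peng25} & four moments & estimated & $1+C\delta$ & $M^2/n+M/(\delta n)$\\
\citet{Peng26} & i.i.d.\ sub-Gaussian & known & $1$ & $M/n$\\
Theorem~\ref{thm:main} & four moments & estimated & $1$ & $(d\wedge n)/n$\\
\bottomrule
\end{tabular}

\smallskip
{\small Terms due to variance estimation are omitted.}
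\end{table}

\begin{remark}
The term $M^2$ in \eqref{eq:old} arises from uniform control of processes involving $A_w^2$, which has order $M^2$ coefficients. We avoid these processes. After a random split of the coordinates, used only in the proof, the noise in one part is independent of the fits computed from the other. What remains is a diagonal term, which is handled by Gaussian comparison, and a lower bound on a nonnegative quadratic form, which holds even for heavy-tailed errors.
\end{remark}

\subsection{Implications for AOP and variance estimation}

If $\kappa$ and $\phi$ stay bounded, Theorem~\ref{thm:main} gives $R_n(\hat\mu_{\hat w},\mu)\leq[1+o(1)]R_n^*$ whenever $\sigma^2M/n+V_n=o(R_n^*)$. The corresponding condition derived from \eqref{eq:old} has $M^2$ in place of $M$. For the usual residual variance estimator, the bound takes the following form.

\begin{corollary}\label{cor:var}
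Consider the least squares case under the assumption of Theorem~\ref{thm:main}, and suppose $r\leq n/2$. Let $P$ be the projection onto $\mathbb V_1+\cdots+\mathbb V_M$, and take $\hat\sigma^2=\|(I-P)y\|^2/(n-r)$. With $\Delta\triangleq\|(I-P)\mu\|^2/n$ and an absolute constant $C$,
\[
\cE_n\leq C\left\{\frac{\kappa\sigma^2d}{n}+\frac{r\Delta^2}{n\sigma^2}\right\}.
\]
\end{corollary}

In particular, if $\mu$ lies in the sum of the candidate spaces, fully data-driven MMA has regret $O(M/n)$, even when every single candidate is misspecified.

\subsection{Implications for all-nested MA}

Let $\mathbb V_1\subset\cdots\subset\mathbb V_p$ with $\dim\mathbb V_j=j$, and let $R^*_{AN}$ be the optimal MA risk over all $p$ models. Following the blockwise approach of \citet{CT}, we keep a geometric subfamily.

\begin{corollary}\label{cor:nested}
Let $0<\delta\leq1$, and apply MMA to the models of dimensions $p\wedge\lfloor(1+\delta)^t\rfloor$, $t=0,1,\ldots$. Under the assumption of Theorem~\ref{thm:main}, with an absolute constant $C$,
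\[
R_n(\hat\mu_{\hat w},\mu)\leq(1+\delta)R^*_{AN}+C\left\{\frac{\kappa\sigma^2\log(ep)}{\delta n}+V_n\right\}.
\]
\end{corollary}

With $\delta=1/\log(ep)$, the remainder has order $(\log p)^2/n+V_n$. This improves the remainder in Corollary~2 of \citet{Peng25} by a factor $(\log p)^2$.

\section{Large candidate sets}\label{sec:large}

When the mean is bounded, the simplex constraint makes rates faster than $M/n$ possible. Put $\ell\triangleq n\wedge\log M$ and $s\triangleq\ell/\log(en/\ell)$, and define
\begin{equation}\label{eq:psi}
\psi_q(n,M)\triangleq
\begin{cases}
M/n, & M\leq\sqrt n,\\[2pt]
n^{-1/2}\big(M/\sqrt n\big)^{1/(q-1)}, & \sqrt n<M\leq n,\\[2pt]
(s/n)^{(q-2)/(2q-2)}, & M>n.
\end{cases}
\end{equation}
For $M>n$, we have $s\asymp1$ if $M$ is polynomial in $n$, and $\psi_q=1$ if $M\geq e^n$.

\subsection{Fundamental limit}

\begin{theorem}\label{thm:lower}
Fix $q\geq4$ and $L>0$. There are constants $c>0$ and $n_0$, depending only on $q$ and $L/\sigma^2$, with the following property. If $n,M\geq n_0$, each statement below holds for some known law of i.i.d.\ errors that satisfies Assumption~\ref{ass:q} with $\kappa_q=2^q$.
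\begin{enumerate}
\item[(i)] There are $M$ one-dimensional least squares candidates such that
\[
\inf_{\hat\mu}\sup_{\mu\in\R^n}\{R_n(\hat\mu,\mu)-R_n^*\}\geq c\sigma^2(M\wedge n)/n.
\]
\item[(ii)] There are $M$ one-dimensional least squares candidates such that
\[
\inf_{\widetilde w}\sup_{\mu\in\mathbb B_2^L}\{R_n(\hat\mu_{\widetilde w},\mu)-R_n^*\}\geq c\sigma^2\psi_q(n,M).
\]
\item[(iii)] There are $M$ nonrandom candidates $b_m\in\mathbb B_2^L$ such that
\[
\inf_{\hat\mu}\sup_{\mu\in\mathbb B_2^L}\{R_n(\hat\mu,\mu)-R_n^*\}\geq c\sigma^2\psi_q(n,M).
\]
\end{enumerate}
Here $\hat\mu$ ranges over all estimators, and $\widetilde w$ over all data-driven weight vectors in $\cW$.
\end{theorem}

Part (i) is a version for least squares candidates of the familiar linear aggregation bound \citep{Tsybakov,Peng26}. Parts (ii) and (iii) quantify the cost of heavy tails. For instance, with $q=4$ and $M=n$, the lower bound is $n^{-1/3}$, whereas the sub-Gaussian rate is $\sqrt{(\log n)/n}$. As usual for a minimax bound over a moment class, the least favorable error law depends on $n$ and $M$.

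\subsection{Attainability}

\begin{theorem}\label{thm:upper}
Suppose that Assumption~\ref{ass:q} holds and that $A_m\mu+b_m\in\mathbb B_2^L$ for all $m$. If $q>4$, or if $q=4$ and $M\notin(\sqrt n,\sqrt n(\log n)^{3/2})$, then
\begin{equation}\label{eq:upper}
\cE_n\leq C\{\sigma^2\psi_q(n,M)+V_n\},
\end{equation}
where $C$ depends only on $q$, $\kappa_q$, $\phi$ and $L/\sigma^2$. In the remaining case, \eqref{eq:upper} holds with $\psi_4(n,M)$ multiplied by $(\log n)^{1/3}$.
\end{theorem}

In the least squares case, the boundedness condition follows from $\mu\in\mathbb B_2^L$. Suppose that $\kappa_q\geq2^q$ and $V_n\lesssim\sigma^2\psi_q$, and leave aside the exceptional range for $q=4$. Then Theorems~\ref{thm:lower} and~\ref{thm:upper} show that MMA is minimax rate optimal among all weight choices for least squares candidates, and among all estimators for affine candidates.

Under four moments, the bound $\sqrt{M/n}$ of \citet{Peng25} tends to zero only if $M=o(n)$. Our results show that, when $V_n\to0$, the worst-case excess risk tends to zero if and only if $\log M=o(n)$.

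\section{Conclusion and discussion}\label{sec:discuss}

Four moments are enough for MMA to have the optimal regret $(M\wedge n)/n$ over $\mu\in\R^n$. For a bounded mean, heavy tails begin to affect the rate at $M\asymp\sqrt n$. Beyond that point they affect every rule for choosing the weights, so a robust version of the criterion cannot improve the worst-case rate wherever our bounds match.

We have not closed the gap of order $(\log n)^{1/3}$ in the exceptional range for $q=4$. It comes entirely from the diagonal term $T_2$ below, whose multipliers $\eps_i^2-\sigma^2$ then have only two moments. We also do not know whether, for least squares candidates and a bounded mean, an estimator outside their convex hull can beat $\psi_q$. Finally, our bounds are in expectation. They do not replace the exponential deviation bounds that \citet{Peng26} proves for sub-Gaussian errors.

\appendix
\section*{Appendix}
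\addcontentsline{toc}{section}{Appendix}

By rescaling, we assume $\sigma=1$ throughout.

\section{Proof of the results in Section~\ref{sec:general}}

\subsection{Preliminaries}

Let $\cU\triangleq\{u\in\R^M:\|u\|_1\leq1\}$. For $u\in\R^M$ and $z\in\R^n$, define
\[
D_u\triangleq\phi^{-1}\sum_mu_mA_m,\qquad F_u(z)\triangleq\phi^{-1}\sum_mu_m(A_mz+b_m).
\]
Then $\|D_u\|_{\op}\leq1$ on $\cU$. The linear spaces $\{D_u:u\in\R^M\}$ and, for fixed $z$, $\{F_u(z):u\in\R^M\}$ have dimension at most $d$. Suprema over $u$ are taken over $\cU$.

Put $\alpha\triangleq1/61$, $\eta_i\triangleq\eps_i^2-1$ and $h_i(u)\triangleq2(D_u)_{ii}+\alpha\|D_ue_i\|^2$. Let $\rho_1,\ldots,\rho_n$ be independent uniform signs, independent of $\eps$, and set
\[
\xi_i\triangleq(1+\rho_i)\eps_i,\qquad z_i\triangleq\mu_i+(1-\rho_i)\eps_i.
\]
Given $\rho$, the vectors $\xi$ and $z$ involve disjoint sets of errors. Hence, given $(\rho,z)$, the $\xi_i$ are independent, and each is either zero or distributed as $2\eps_i$. Define
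\begin{align*}
T_1&\triangleq\E\sup_u\big\{2\ip{\xi}{F_u(z)}-\alpha\|F_u(z)\|^2\big\},\\
T_2&\triangleq\E\sup_u\Big\{\sum_i\eta_ih_i(u)-\alpha\|D_u\|_F^2\Big\},\\
T_3&\triangleq\E\sup_u\big\{\tfrac1{20}\|D_u\|_F^2-\|F_u(y)\|^2\big\}.
\end{align*}
The three suprema are nonnegative because $0\in\cU$.

\begin{lemma}\label{lem:dec}
$n\cE_n\leq2\phi\,(T_1+T_2+T_3+nV_n/\alpha)$.
\end{lemma}

\begin{proof}
The criterion \eqref{eq:cp} is quadratic and $\cW$ is convex. The first-order condition at $\hat w$ therefore gives $C_n(w)\geq C_n(\hat w)+\|\hat\mu_{\hat w}-\hat\mu_w\|^2$ for all $w\in\cW$. Substituting $y=\mu+\eps$, we obtain
\[
\|\hat\mu_{\hat w}-\mu\|^2-\|\hat\mu_w-\mu\|^2
\leq2\ip{\eps}{\hat\mu_{\hat w}-\hat\mu_w}-2\hat\sigma^2\tr(A_{\hat w}-A_w)-\|\hat\mu_{\hat w}-\hat\mu_w\|^2.
\]
Take $u=(\hat w-w)/2\in\cU$. Since $2\phi\geq1$, the right side is at most $2\phi J(u)$, where
\[
J(u)\triangleq2\ip{\eps}{F_u(y)}-2\hat\sigma^2\tr D_u-\|F_u(y)\|^2.
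\]
With $v=(\rho_i\eps_i)_{i\leq n}$, we have $\xi=\eps+v$ and $F_u(z)=F_u(y)-D_uv$. Averaging over the signs gives
\begin{align*}
\E_\rho\ip{\xi}{F_u(z)}&=\ip{\eps}{F_u(y)}-\sum_i\eps_i^2(D_u)_{ii},\\
\E_\rho\|F_u(z)\|^2&=\|F_u(y)\|^2+\sum_i\eps_i^2\|D_ue_i\|^2.
\end{align*}
Consequently,
\begin{align*}
J(u)={}&\E_\rho\big\{2\ip{\xi}{F_u(z)}-\alpha\|F_u(z)\|^2\big\}
+\Big\{\sum_i\eta_ih_i(u)-\alpha\|D_u\|_F^2\Big\}\\
&+\big\{3\alpha\|D_u\|_F^2-(1-\alpha)\|F_u(y)\|^2\big\}
+\big\{2(1-\hat\sigma^2)\tr D_u-\alpha\|D_u\|_F^2\big\}.
\end{align*}
In the third bracket, $3\alpha=(1-\alpha)/20$. Since $D_u$ has rank at most $r$, we have $|\tr D_u|\leq\sqrt r\|D_u\|_F$, so the last bracket is at most $r(\hat\sigma^2-1)^2/\alpha$. Taking suprema and expectations proves the lemma.
\end{proof}

\begin{lemma}\label{lem:lap}
Let $\lambda\triangleq1/(16\kappa)$. For every $b\in\R^n$ and every $n\times n$ matrix $D$ with $\|D\|_{\op}\leq1$,
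\[
\E\exp\big\{\lambda\big(\tfrac1{10}\|D\|_F^2-\|b+D\eps\|^2\big)\big\}\leq1.
\]
\end{lemma}

\begin{proof}
Let $\eps'$ be an independent copy of $\eps$, and let $\zeta=(\eps-\eps')/\sqrt2$. Since $\|b+D\eps\|^2+\|b+D\eps'\|^2\geq\|D\zeta\|^2$,
\begin{equation}\label{eq:fourier}
\big(\E e^{-\lambda\|b+D\eps\|^2}\big)^2\leq\E e^{-\lambda\|D\zeta\|^2}
=\E\prod_i\varphi_i\big(\sqrt{2\lambda}\,\ip{g}{De_i}\big),
\end{equation}
where $g\sim N(0,I_n)$ and $\varphi_i$ is the characteristic function of $\zeta_i$. Being the squared modulus of a characteristic function, $\varphi_i$ takes values in $[0,1]$. Moreover, $\E\zeta_i^2=1$ and $\E\zeta_i^4\leq(\kappa+3)/2\leq2\kappa$, so
\[
\varphi_i(t)\leq1-t^2/2+\kappa t^4/12\leq e^{-t^2/4}\qquad\text{if }t^2\leq3/\kappa.
\]
Define the $1$-Lipschitz function $\tau(x)=|x|\wedge(\sqrt{24}-|x|)_+$. Then $\varphi_i(\sqrt{2\lambda}\,x)\leq e^{-\lambda\tau(x)^2/2}$ for every real $x$. Thus \eqref{eq:fourier} is at most $\E e^{-\lambda Z/2}$, where $Z=\sum_i\tau(\ip{g}{De_i})^2$.

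If $X\sim N(0,v)$ with $v\leq1$, then $\E\tau(X)^2\geq\E X^21_{\{X^2\leq6\}}\geq v-3v^2/6\geq v/2$. Hence $\E Z\geq\|D\|_F^2/2$. Also, $\sqrt Z$ is a $1$-Lipschitz function of $g$, so $\|\nabla Z\|^2\leq4Z$ almost everywhere.

We finish with Herbst's argument. Put $f(t)=-\log\E e^{-tZ}$. The Gaussian logarithmic Sobolev inequality $\operatorname{Ent}(h^2)\leq2\E\|\nabla h\|^2$ \citep{Gross}, applied to $h=e^{-tZ/2}$, yields $f(t)-tf'(t)\leq2t^2f'(t)$. So $(1+2t)f(t)/t$ is nondecreasing on $(0,\infty)$, and its limit at zero is $\E Z$. It follows that
\[
f(\lambda/2)\geq\frac{\lambda\|D\|_F^2}{4(1+\lambda)}\geq\frac{\lambda\|D\|_F^2}{5}.
\]
Taking square roots in \eqref{eq:fourier} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\subsubsection{The decoupled term}

Condition on $(\rho,z)$, and let $\Pi$ be the projection onto $\{F_u(z):u\in\R^M\}$. The supremum in $T_1$ is at most $\|\Pi\xi\|^2/\alpha$. The $\xi_i$ are conditionally independent and centered, with variances at most $4$. Hence
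\begin{equation}\label{eq:T1}
T_1\leq4(d\wedge n)/\alpha.
\end{equation}

\subsubsection{The diagonal term}

For $\omega\in\R^n$ and $g\sim N(0,I_n)$, define
\[
S(\omega)\triangleq\E_g\sup_u\Big\{\sqrt{2\pi}\sum_ig_i\omega_ih_i(u)-\alpha\|D_u\|_F^2\Big\}.
\]
The $\eta_i$ are independent and centered. Symmetrization, followed by Jensen's inequality with $\E|g_i|=\sqrt{2/\pi}$, gives
\begin{equation}\label{eq:sym}
T_2\leq\E\sup_u\Big\{2\sum_i\rho_i\eta_ih_i(u)-\alpha\|D_u\|_F^2\Big\}\leq\E S(\eta).
\end{equation}
Let $E_1,\ldots,E_{d'}$, with $d'\leq d$, be a Frobenius-orthonormal basis of $\{D_u:u\in\R^M\}$. Let $c_u\in\R^{d'}$ be the coordinate vector of $D_u$, and let $G_i$ be the Gram matrix of $E_1e_i,\ldots,E_{d'}e_i$. Then
\[
\|D_u\|_F=\|c_u\|,\qquad\|D_ue_i\|^2=c_u^\top G_ic_u,\qquad\sum_iG_i=I_{d'}.
\]
For $u,v\in\cU$, we have $|h_i(u)-h_i(v)|\leq(2+2\alpha)\|(D_u-D_v)e_i\|$, and $\sqrt{2\pi}(2+2\alpha)\leq6$.

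The Sudakov--Fernique inequality \citep[Theorem~2.2.3]{AT} states that, of two bounded Gaussian processes with the same mean function, the one with larger increment variances has the larger expected supremum. With $x\sim N(0,\sum_i\omega_i^2G_i)$, it gives
\begin{equation}\label{eq:SF}
S(\omega)\leq\E\sup_u\big\{6\ip{x}{c_u}-\alpha\|c_u\|^2\big\}.
\end{equation}
The right side is at most $9\E\|x\|^2/\alpha=9\sum_i\omega_i^2\tr G_i/\alpha$. Since $\E\eta_i^2\leq\kappa$, we conclude that
\begin{equation}\label{eq:T2}
T_2\leq9\kappa d/\alpha.
\end{equation}

\subsubsection{The quadratic term}

We first remove the mean. Let $Q$ be the projection onto the orthogonal complement of $\{F_u(\mu):u\in\R^M\}$. We have $F_u(y)=F_u(\mu)+D_u\eps$, and $I-Q$ has rank at most $d$. So, for $u\in\cU$,
\[
\|F_u(y)\|\geq\|QD_u\eps\|,\qquad\|D_u\|_F^2\leq\|QD_u\|_F^2+d.
\]
Let $\mathcal K$ be the operator-norm unit ball of the space $\mathcal L=\{QD_u:u\in\R^M\}$. Then
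\begin{equation}\label{eq:T3a}
T_3\leq d+\E\sup_{D\in\mathcal K}\big\{\tfrac1{20}\|D\|_F^2-\|D\eps\|^2\big\}.
\end{equation}
We may assume $\mathcal L\neq\{0\}$. Let $U$ be independent of $\eps$, with density on $\mathcal L$ proportional to $\exp(-\lambda\|U\|_F^2/20)1_{\mathcal K}(U)$. Its law is symmetric. Given its direction, $\|U\|_F$ is the norm of an isotropic Gaussian vector conditioned to lie below a threshold. Hence $\E\|U\|_F^2\leq10d/\lambda$.

For $D\in\mathcal K$, the matrix $(D+U)/2$ also lies in $\mathcal K$. The Kullback--Leibler divergence of its law from that of $U$ equals
\[
(\dim\mathcal L)\log2+\frac\lambda{20}\E\big[\|(D+U)/2\|_F^2-\|U\|_F^2\big]
\leq d\log2+\frac{\lambda}{80}\|D\|_F^2.
\]
Consider the quadratic form $W(D)=\|D\|_F^2/10-\|D\eps\|^2$. By symmetry, $\E_UW((D+U)/2)=\{W(D)+\E_UW(U)\}/4$. The Donsker--Varadhan inequality gives, for every $\eps$ and every $D\in\mathcal K$,
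\[
\frac\lambda4\{W(D)+\E_UW(U)\}\leq d\log2+\frac\lambda{80}\|D\|_F^2+\log\E_Ue^{\lambda W(U)}.
\]
Equivalently,
\[
\tfrac1{20}\|D\|_F^2-\|D\eps\|^2\leq-\E_UW(U)+\frac4\lambda\big\{d\log2+\log\E_Ue^{\lambda W(U)}\big\}.
\]
The right side does not depend on $D$. Its first term has expectation at most $\E\|U\|_F^2\leq10d/\lambda$. By Jensen's inequality and Lemma~\ref{lem:lap}, $\E\log\E_Ue^{\lambda W(U)}\leq0$. So \eqref{eq:T3a} yields
\begin{equation}\label{eq:T3}
T_3\leq d+13d/\lambda\leq209\kappa d.
\end{equation}

\subsubsection{Completing the proof}

Since $|h_i(u)|\leq3$, $\E|\eta_i|\leq2$ and $\|D_u\|_F^2\leq n$, we also have $T_2\leq6n$ and $T_3\leq n/20$. Together with \eqref{eq:T1}, \eqref{eq:T2} and \eqref{eq:T3}, this gives $T_1+T_2+T_3\lesssim\kappa(d\wedge n)$. The theorem follows from Lemma~\ref{lem:dec}.\qed

\subsection{Proof of Corollary~\ref{cor:var}}

We have
\[
(n-r)(\hat\sigma^2-1)=n\Delta+2\ip{(I-P)\mu}{\eps}+\{\eps^\top(I-P)\eps-(n-r)\}.
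\]
The two random terms have second moments at most $4n\Delta$ and $2\kappa n$. Since $n-r\geq n/2$, it follows that $\E(\hat\sigma^2-1)^2\lesssim\Delta^2+\kappa/n$. Now apply Theorem~\ref{thm:main}, noting that $r/n\leq d$.\qed

\subsection{Proof of Corollary~\ref{cor:nested}}

For each $j\leq p$, there is a retained dimension $j'$ with $j\leq j'\leq(1+\delta)j$. Given weights on all $p$ models, move the weight of each $j$ to $j'$. The projections are simultaneously diagonalizable and $P_j\preceq P_{j'}\preceq I$, so the squared bias does not increase. The variance term $n^{-1}\sum_{j,l}w_jw_l(j\wedge l)$ grows by a factor of at most $1+\delta$. Thus the retained family has optimal MA risk at most $(1+\delta)R^*_{AN}$. It has $O(\log(ep)/\delta)$ distinct members, and Theorem~\ref{thm:main} applies.\qed

\section{Proof of the results in Section~\ref{sec:large}}

We write $\Psi\triangleq n\psi_q(n,M)$.

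\subsection{Proof of Theorem~\ref{thm:lower}}

\subsubsection{A Bayes problem}

Let $j,k,b$ be integers such that
\begin{equation}\label{eq:par}
1\leq j\leq k,\qquad b\geq2,\qquad kb\leq n/2,\qquad2^j\binom{kb}{j}\leq M.
\end{equation}
Put $a=b^{1/q}$ and $B=ka/\sqrt j$. Take
\[
\eps_i=a\chi_i+\sqrt{1-a^2/b}\,\rho_i,
\]
where all $\chi_i$ and $\rho_i$ are independent, $\rho_i$ is a uniform sign, and $\chi_i$ equals $\pm1$ with probability $1/(2b)$ each and is zero otherwise. Then $\E\eps_i=0$, $\E\eps_i^2=1$, $\E|\eps_i|^q\leq2^q$ and $|\eps_i|\leq2a$.

Divide the first $kb$ coordinates into $k$ blocks of length $b$. Let $\theta\in\R^n$ vanish outside the blocks and have exactly one nonzero entry, equal to $\pm a$, in each block. The positions and signs are uniform and independent. For any known $\beta\in\R$, every estimator $\hat\theta$ based on $y=\theta+\beta e_n+\eps$ satisfies
\begin{equation}\label{eq:bayes}
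\E\|\hat\theta-\theta\|^2\geq ka^2/8,
\end{equation}
where the expectation includes the prior. To see this, fix a block. With probability $(1-1/b)^b\geq1/4$, the vector $\chi$ has exactly one nonzero entry in the block, at a position different from that of $\theta$. Given this event, exchanging $\theta$ and $a\chi$ within the block preserves both the joint law and $y$. The two values of $\theta$ are at squared distance $2a^2$. So the conditional mean squared error in the block is at least $a^2/2$. Summing over the blocks gives \eqref{eq:bayes}.

Let $g_1,\ldots,g_M$ list, with repetitions if needed, the unit vectors that have exactly $j$ nonzero entries, all equal to $\pm j^{-1/2}$ and located among the first $kb$ coordinates. Put $t(w)=B\sum_mw_mg_m$. Averaging over all $j$-subsets of the support of $\theta$, with the signs of $\theta$, gives a weight vector $w_\theta\in\cW$ with $t(w_\theta)=\theta$.

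\subsubsection{Embedding in least squares models}

For $0<\gamma\leq1/2$, let $\mathbb V_m$ be spanned by the unit vector $\sqrt{1-\gamma}\,e_n+\sqrt\gamma\,g_m$. Take $\mu=\theta+\beta e_n$ with $\beta=B/\sqrt{\gamma(1-\gamma)}$. Write $t=t(w)$ and $X=-\gamma\beta+(1-\gamma)\eps_n$. A direct calculation gives
\[
\hat\mu_w-\mu=\Big(X+\frac{\ip ty}{\beta}\Big)e_n+(t-\theta+v),\qquad
v=\frac{\eps_n}{\beta}\,t+\gamma\sum_mw_m\ip{g_m}{y}g_m,
\]
and $t-\theta+v$ is orthogonal to $e_n$. We have $\|t\|\leq B$, $\|t\|_1\leq ka$, and $|y_i|\leq3a$ for $i<n$. Therefore
\[
|\ip ty|\leq3ka^2,\qquad|\ip ty|/\beta\leq3a\sqrt{\gamma k},\qquad\|v\|\leq5a\sqrt{\gamma k}.
\]
It follows that
\[
\big|(X+\ip ty/\beta)^2-X^2\big|\leq6\gamma ka^2+12a^2\sqrt{\gamma k}+9\gamma ka^2\leq27\sqrt\gamma\,ka^2.
\]
Using $\|t-\theta+v\|^2\geq\|t-\theta\|^2/2-\|v\|^2$, we obtain, for every realization and every $w\in\cW$,
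\begin{align}
\|\hat\mu_w-\mu\|^2&\geq X^2+\tfrac12\|t(w)-\theta\|^2-52\sqrt\gamma\,ka^2,\label{eq:emb1}\\
\|\hat\mu_{w_\theta}-\mu\|^2&\leq X^2+52\sqrt\gamma\,ka^2.\label{eq:emb2}
\end{align}

\subsubsection{Choice of the parameters}

Let $N=M\wedge n$ and fix $0<c_0\leq1/2$. We claim that, for sufficiently large $n_0$, the conditions \eqref{eq:par} can be met with
\begin{equation}\label{eq:claim}
B\leq c_0\sqrt n,\qquad ka^2\gtrsim\Psi,
\end{equation}
where the constants depend only on $q$ and $c_0$.

Put $c_1=(c_0/2)^3$. Take $j=1$ if $M\leq n$, and $j=1\vee\lfloor c_1s\rfloor$ otherwise. Set
\[
\vartheta=1\vee\frac{N}{\sqrt{nj}},\qquad b=2\vee\big\lceil\vartheta^{q/(q-1)}\big\rceil,\qquad k=\lfloor c_0N/b\rfloor.
\]
Then $kb\leq N/2$ and $ka\leq c_0Nb^{-(q-1)/q}\leq c_0\sqrt{nj}$, which gives $B\leq c_0\sqrt n$.

Next we check that $k\geq j$, using $b\leq2\vartheta^{4/3}$. If $j=1$, then $N/b\geq(N\wedge n^{1/3})/2$, which exceeds $1/c_0$ for large $n_0$. If $j>1$, then $N=n$ and $\vartheta^2=n/j\geq1/c_1$, because $s\leq n$. So $N/(bj)\geq\vartheta^{2/3}/2\geq1/c_0$.

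The last condition in \eqref{eq:par} holds for $j=1$ because $2kb\leq M$. For $j>1$, we use $\log(en/s)\leq2\log(en/\ell)$ to get
\[
\log\Big\{2^j\binom{kb}j\Big\}\leq j\log\frac{en}{j}\leq c_1s\log\frac{en}{c_1s}
\leq c_1\Big(2+\log\frac1{c_1}\Big)\ell\leq\log M.
\]
Finally, $ka^2\asymp Nb^{-(q-2)/q}\asymp N\vartheta^{-(q-2)/(q-1)}$. The last quantity equals $\Psi$ when $M\leq n$. When $M>n$, it equals $n(j/n)^{(q-2)/(2q-2)}$, and $j\geq c_1s/2$. This proves \eqref{eq:claim}.

\subsubsection{Finalizing the proof}

For (ii), take $\gamma=10^{-8}$ and $c_0=\frac12\wedge\sqrt{\gamma L/3}$. Since $\|\theta\|^2=ka^2\leq B^2$, we have $\|\mu\|^2\leq3B^2/\gamma\leq nL$. The vector $w_\theta$ is nonrandom given $\mu$, so the expectation of \eqref{eq:emb2} bounds $nR_n^*$. Apply \eqref{eq:emb1} to $\widetilde w$ and \eqref{eq:bayes} to $t(\widetilde w)$. The prior average of $n\{R_n(\hat\mu_{\widetilde w},\mu)-R_n^*\}$ is then at least
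\[
ka^2(1/16-104\sqrt\gamma)\geq ka^2/20\gtrsim\Psi.
\]

For (iii), use the same parameters, with $\mu=\theta$ and $b_m=Bg_m$. These vectors lie in $\mathbb B_2^L$, and $R_n^*=0$. The claim follows from \eqref{eq:bayes} with $\beta=0$.

For (i), use the least squares construction with $j=1$, $b=2$ and $k=\lfloor N/4\rfloor$. We have $\E X^2\leq1+2\gamma B^2$. By \eqref{eq:emb2}, $nR_n^*\leq2$ for all $\theta$ once $\gamma$ is small enough. By \eqref{eq:bayes}, every estimator has worst-case excess risk at least $(k/8-2)/n\gtrsim N/n$.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Theorem~\ref{thm:main} covers $M\leq\sqrt n$ and $M>e^n$. Assume from now on that $\sqrt n<M\leq e^n$, so that $\ell=\log M$. Put $H\triangleq\sqrt{n\log(eM/\sqrt n)}$. Then
\begin{equation}\label{eq:comp}
H\lesssim\Psi,\qquad\text{and}\qquad\sqrt{n\log M}\lesssim\Psi\quad\text{if }M\geq n^{2/3}.
\end{equation}
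For $M\leq n$, both relations hold because powers dominate logarithms. For $M>n$, write $x=n/\ell\geq1$. Then $\Psi=n\{x\log(ex)\}^{-(q-2)/(2q-2)}\gtrsim nx^{-1/2}$, because $(q-2)/(2q-2)<1/2$.

\subsubsection{Two lemmas}

\begin{lemma}\label{lem:walk}
Let $q\geq4$, and let $\xi_1,\ldots,\xi_n$ be independent and centered with $\E|\xi_i|^q\leq1$. Let $f_1,\ldots,f_M\in\R^n$ be nonrandom with $\|f_m\|\leq B$. Put $f_u=\sum_mu_mf_m$ and $\Omega=\E\sup_u\{2\ip{\xi}{f_u}-\|f_u\|^2\}$. Then, with $C$ depending only on $q$,
\begin{enumerate}
\item[(a)] $\Omega\leq C(MB^{q-2})^{1/(q-1)}$;
\item[(b)] $\Omega\leq nK^{2-q}+CBK\sqrt{\log(2M)/\log(eK)}$ for every $K\geq1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Any decomposition $\xi=x+v$, possibly using extra randomness, gives
\begin{equation}\label{eq:split}
\Omega\leq2\E\max_m|\ip{f_m}{x}|+\E\|v\|^2.
\end{equation}

(a) We may assume $B>0$ and, by adding a zero coordinate, that $n$ is even. Fix $\Lambda>0$, and let $(i_1,\ldots,i_n)$ be a uniform random permutation independent of $\xi$. We first decompose the half $\xi^{(1)}=\sum_{t\leq n/2}\xi_{i_t}e_{i_t}$.

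Start from $x_0=0$. Given $x_{t-1}$, let $\mathcal J_{t-1}=\{m:|\ip{f_m}{x_{t-1}}|>\Lambda\}$, and let $\Pi_{t-1}$ be the projection onto the span of $\{f_m:m\in\mathcal J_{t-1}\}$. Put
\[
g_t=(I-\Pi_{t-1})e_{i_t},\qquad a_t=\max_m|\ip{f_m}{g_t}|.
\]
Let $\mathcal F_t$ be generated by $i_1,\xi_{i_1},\ldots,i_t,\xi_{i_t}$. Define $\xi_t'$ as $\xi_{i_t}1_{\{a_t|\xi_{i_t}|\leq\Lambda\}}$ minus its conditional mean given $(\mathcal F_{t-1},i_t)$. Set
\[
\xi_t''=\xi_{i_t}-\xi_t',\qquad x_t=x_{t-1}+\xi_t'g_t.
\]
Each process $\ip{f_m}{x_t}$ is a martingale with jumps at most $2\Lambda$. It stays constant once its absolute value exceeds $\Lambda$, because $g_t$ is then orthogonal to $f_m$. Thus the sets $\mathcal J_t$ increase, and
\begin{equation}\label{eq:frozen}
\max_m|\ip{f_m}{x_{n/2}}|\leq3\Lambda.
\end{equation}

For $t\leq n/2$, the index $i_t$ is conditionally uniform on at least $n/2$ indices. So, for every $p\geq2$,
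\begin{equation}\label{eq:order}
\begin{split}
\E\big[\|\Pi_{t-1}e_{i_t}\|^2\mid\mathcal F_{t-1}\big]&\leq2|\mathcal J_{t-1}|/n,\\
\E\big[|\ip{f_m}{g_t}|^p\mid\mathcal F_{t-1}\big]&\leq2\|(I-\Pi_{t-1})f_m\|_p^p/n\leq2B^p/n.
\end{split}
\end{equation}
Given $(\mathcal F_{t-1},i_t)$, the expectations of $(\xi_t')^2$, $|\xi_t'|^q$ and $(\xi_t'')^2$ are at most $1$, $2^q$ and $(a_t/\Lambda)^{q-2}$, respectively.

The Burkholder--Rosenthal inequality \citep{Burkholder} states that martingale differences $\delta_t$ satisfy
\[
\E\Big|\sum_t\delta_t\Big|^q\leq C\Big\{\E\Big(\sum_t\E[\delta_t^2\mid\mathcal F_{t-1}]\Big)^{q/2}+\sum_t\E|\delta_t|^q\Big\}.
\]
By \eqref{eq:order} with $p=2$ and $p=q$, it gives $\E|\ip{f_m}{x_{n/2}}|^q\leq CB^q$. Markov's inequality then yields
\[
\E|\mathcal J_{n/2}|\leq M\min\{1,C(B/\Lambda)^q\}\leq CM(B/\Lambda)^{q-2}.
\]

The remainder $\xi^{(1)}-x_{n/2}$ is the sum of the martingale differences $\xi_{i_t}\Pi_{t-1}e_{i_t}+\xi_t''g_t$. The two vectors in each difference are orthogonal, and $\|g_t\|\leq1$. Apply \eqref{eq:order} with $p=q-2\geq2$, and bound the maximum in $a_t^{q-2}$ by a sum. This gives
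\begin{equation}\label{eq:rem}
\E\|\xi^{(1)}-x_{n/2}\|^2\leq\E|\mathcal J_{n/2}|+\sum_{t\leq n/2}\E(a_t/\Lambda)^{q-2}\leq CM(B/\Lambda)^{q-2}.
\end{equation}
The reversed permutation decomposes the other half $\xi-\xi^{(1)}$ in the same way. Adding the two decompositions and using \eqref{eq:split}, \eqref{eq:frozen} and \eqref{eq:rem}, we get $\Omega\leq12\Lambda+CM(B/\Lambda)^{q-2}$. Take $\Lambda^{q-1}=MB^{q-2}$.

(b) Let $x_i$ be $\xi_i1_{\{|\xi_i|\leq K\}}$ minus its mean, and let $v=\xi-x$. Then $\E\|v\|^2\leq nK^{2-q}$, $|x_i|\leq2K$ and $\E x_i^2\leq1$. We claim that
\[
\E e^{tx_i}\leq\exp\{4K^2t^2/\log(eK)\}\qquad\text{for all }t\in\R.
\]
If $2K|t|\geq\log(eK)$, this follows from $tx_i\leq2K|t|$. Otherwise, $\E e^{tx_i}\leq1+t^2e^{2K|t|}/2\leq1+eKt^2/2$, and the claim follows from $\log(eK)\leq K$. So each $\ip{f_m}{x}$ is sub-Gaussian with variance proxy $8B^2K^2/\log(eK)$. The sub-Gaussian maximal inequality and \eqref{eq:split} give (b).
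\end{proof}

The second lemma is a form of Maurey's argument.

\begin{lemma}\label{lem:maurey}
Let $Y(u)=Y_0(u)-\|\sum_mu_mf_m\|^2$, where $Y_0$ is a random convex function and the $f_m$ are random vectors in a Euclidean space. Suppose that $t>0$ and that $\E e^{tY(u)}\leq1$ for each $u\in\cU$. Then, for an absolute constant $C$,
\[
\E\sup_uY(u)\leq CH\big(t^{-1}+n^{-1}\E\max_m\|f_m\|^2\big).
\]
\end{lemma}

\begin{proof}
Let $k=\lceil n/H\rceil$. Since $\sqrt n<M\leq e^n$, we have $k\leq M$ and $k\leq3n/H$. Let $\cU_k$ be the set of averages of $k$ elements of $\{0,\pm e_1,\ldots,\pm e_M\}$. Then
\[
\log|\cU_k|\leq\log\binom{2M+k}{k}\leq k\log(3eM/k)\leq CH.
\]
Each $u\in\cU$ is the mean of a distribution on $\{0,\pm e_1,\ldots,\pm e_M\}$. Let $\bar u\in\cU_k$ be the average of $k$ independent draws from it. Jensen's inequality and the formula for the variance of an average give $\E_{\bar u}Y(\bar u)\geq Y(u)-\max_m\|f_m\|^2/k$. Hence
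\[
\sup_uY(u)\leq\max_{u\in\cU_k}Y(u)+\max_m\|f_m\|^2/k.
\]
By the exponential moment condition, the expected maximum over $\cU_k$ is at most $t^{-1}\log|\cU_k|$.
\end{proof}

\subsubsection{The decoupled and quadratic terms}

Condition on $(\rho,z)$, and put $B=\max_m\|F_{e_m}(z)\|$. Then $B\leq\sqrt{nL}+2\|\eps\|$, so $\E B\lesssim\sqrt n$. With $c=2\kappa_q^{1/q}$,
\[
2\ip{\xi}{F_u(z)}-\alpha\|F_u(z)\|^2=\frac{c^2}{\alpha}\big\{2\ip{\xi/c}{\alpha F_u(z)/c}-\|\alpha F_u(z)/c\|^2\big\}.
\]
Lemma~\ref{lem:walk} therefore applies conditionally.

If $M\leq n$, part (a) and Jensen's inequality give $T_1\lesssim\{Mn^{(q-2)/2}\}^{1/(q-1)}=\Psi$. If $M>n$, use part (b) with $K=(n/s)^{1/(2q-2)}$. Since $s\leq\ell$, we have $\log(eK)\gtrsim\log(en/\ell)$, and so $T_1\lesssim nK^{2-q}+K\sqrt{ns}=2\Psi$.

For $T_3$, apply Lemma~\ref{lem:maurey} with $Y_0(u)=\|D_u\|_F^2/20$, $f_m=F_{e_m}(y)$ and $t=\lambda$. Its hypothesis follows from Lemma~\ref{lem:lap}, and $\|f_m\|^2\leq2nL+2\|\eps\|^2$. Thus $T_3\lesssim H$. By \eqref{eq:comp},
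\begin{equation}\label{eq:T13}
T_1+T_3\lesssim\Psi\qquad\text{for every }q\geq4.
\end{equation}

\subsubsection{The diagonal term}

For $u\in\cU$, the vector $(h_i(u))_{i\leq n}$ is a linear combination of the $M+M^2$ vectors
\[
\big((D_{e_m})_{ii}\big)_{i\leq n},\qquad\big(\ip{D_{e_m}e_i}{D_{e_l}e_i}\big)_{i\leq n},\qquad1\leq m,l\leq M.
\]
These vectors lie in $[-1,1]^n$, and the coefficients have $\ell_1$-norm at most $3$. The Gaussian maximal inequality gives, for all $\omega',\omega''\in\R^n$,
\begin{equation}\label{eq:Slip}
S(\omega'+\omega'')\leq S(\omega')+C\|\omega''\|\sqrt{\log M}.
\end{equation}
Taking $\omega'=0$ and using \eqref{eq:sym} and \eqref{eq:T2}, we obtain
\begin{equation}\label{eq:T2b}
T_2\lesssim M\wedge\sqrt{n\log M}.
\end{equation}
By \eqref{eq:comp}, this proves $T_2\lesssim\Psi$ for $M\geq n^{2/3}$. It remains to treat $\sqrt n<M<n^{2/3}$.

Suppose first that $q=4$, so that $\Psi=(nM)^{1/3}$. If $M\geq\sqrt n(\log n)^{3/2}$, then $\sqrt{n\log M}\leq\Psi$, and \eqref{eq:T2b} gives $T_2\lesssim\Psi$. Otherwise it gives
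\[
T_2\lesssim M^{1/3}\big(\sqrt{n\log M}\big)^{2/3}\leq\Psi(\log n)^{1/3}.
\]

Now suppose that $q>4$. Write $\eta=\eta'+\eta''$, where
\[
\eta_i'=\eta_i1_{\{\eta_i^2(\tr G_i)\log M\leq1\}},
\]
and put $\Theta=\|\sum_i(\eta_i')^2G_i\|_{\op}$. The matrix Chernoff inequality \citep[Theorem~5.1.1]{Tropp} states that independent positive semidefinite $d'\times d'$ matrices $X_i$ with $\|X_i\|_{\op}\leq R$ satisfy
\[
\E\Big\|\sum_iX_i\Big\|_{\op}\leq(e-1)\Big\|\sum_i\E X_i\Big\|_{\op}+R\log d'.
\]
With $R=1/\log M$ and $d'\leq M$, it yields $\E\Theta\leq2\kappa+1$.

Condition on $\eta'$ and take $\omega=\eta'$ in \eqref{eq:SF}. The variable $\ip{x}{c_u}$ is centered Gaussian with variance at most $\Theta\|c_u\|^2$. Therefore $Y(u)=6\ip{x}{c_u}-\alpha\|c_u\|^2$ satisfies $\E e^{tY(u)}\leq1$ for $t=\alpha/\{18(\Theta+1)\}$. Since $\|c_{e_m}\|^2\leq n$, Lemma~\ref{lem:maurey} gives $S(\eta')\lesssim(\Theta+1)H$. Hence $\E S(\eta')\lesssim H$.

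For the other part, let $\nu=1\wedge\{(q-4)/4\}>0$, so that $\E|\eta_i|^{2+2\nu}\lesssim1$. By concavity and $\sum_i\tr G_i\leq M<n^{2/3}$,
\[
\E\|\eta''\|^2\leq\sum_i\E|\eta_i|^{2+2\nu}\{(\tr G_i)\log M\}^\nu
\lesssim n\Big(\frac{M\log M}{n}\Big)^\nu\lesssim\frac{n}{\log n}.
\]
Now \eqref{eq:sym} and \eqref{eq:Slip} give $T_2\lesssim H+\sqrt n\lesssim\Psi$.

\subsubsection{Finalizing the proof}

We have shown that $T_2\lesssim\Psi$, except when $q=4$ and $\sqrt n<M<\sqrt n(\log n)^{3/2}$, in which case $T_2\lesssim\Psi(\log n)^{1/3}$. Combining these bounds with \eqref{eq:T13} and Lemma~\ref{lem:dec} proves the theorem.\qed

\begin{thebibliography}{99}
\small
\bibitem[Adler and Taylor(2007)]{AT} Adler, R. J. and Taylor, J. E. (2007). \emph{Random Fields and Geometry}. Springer.
\bibitem[Audibert(2009)]{Audibert} Audibert, J.-Y. (2009). Fast learning rates in statistical inference through aggregation. \emph{Ann. Statist.}, 37:1591--1646.
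\bibitem[Audibert and Catoni(2011)]{AC} Audibert, J.-Y. and Catoni, O. (2011). Robust linear least squares regression. \emph{Ann. Statist.}, 39:2766--2794.
\bibitem[Baraud(2000)]{Baraud} Baraud, Y. (2000). Model selection for regression on a fixed design. \emph{Probab. Theory Related Fields}, 117:467--493.
\bibitem[Bellec(2018)]{Bellec} Bellec, P. C. (2018). Optimal bounds for aggregation of affine estimators. \emph{Ann. Statist.}, 46:30--59.
\bibitem[Blaker(1999)]{Blaker} Blaker, H. (1999). On adaptive combination of regression estimators. \emph{Ann. Inst. Statist. Math.}, 51:679--689.
\bibitem[Bourgain and Tzafriri(1987)]{BT} Bourgain, J. and Tzafriri, L. (1987). Invertibility of ``large'' submatrices with applications to the geometry of Banach spaces and harmonic analysis. \emph{Israel J. Math.}, 57:137--224.
\bibitem[Burkholder(1973)]{Burkholder} Burkholder, D. L. (1973). Distribution function inequalities for martingales. \emph{Ann. Probab.}, 1:19--42.
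\bibitem[Cavalier and Tsybakov(2001)]{CT} Cavalier, L. and Tsybakov, A. B. (2001). Penalized blockwise Stein's method, monotone oracles and sharp adaptive estimation. \emph{Math. Methods Statist.}, 10:247--282.
\bibitem[Comminges et~al.(2021)]{Comminges} Comminges, L., Collier, O., Ndaoud, M. and Tsybakov, A. B. (2021). Adaptive robust estimation in sparse vector model. \emph{Ann. Statist.}, 49:1347--1377.
\bibitem[Gross(1975)]{Gross} Gross, L. (1975). Logarithmic Sobolev inequalities. \emph{Amer. J. Math.}, 97:1061--1083.
\bibitem[Han and Wellner(2019)]{HanWellner} Han, Q. and Wellner, J. A. (2019). Convergence rates of least squares regression estimators with heavy-tailed errors. \emph{Ann. Statist.}, 47:2286--2319.
\bibitem[Hansen(2007)]{Hansen} Hansen, B. E. (2007). Least squares model averaging. \emph{Econometrica}, 75:1175--1189.
\bibitem[Lecu\'e(2013)]{Lecue} Lecu\'e, G. (2013). Empirical risk minimization is optimal for the convex aggregation problem. \emph{Bernoulli}, 19:2153--2166.
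\bibitem[Liang et~al.(2015)]{Liang} Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: Localization through offset Rademacher complexity. In \emph{Conference on Learning Theory}.
\bibitem[Lovett and Meka(2015)]{LM} Lovett, S. and Meka, R. (2015). Constructive discrepancy minimization by walking on the edges. \emph{SIAM J. Comput.}, 44:1573--1582.
\bibitem[Mallows(1973)]{Mallows} Mallows, C. L. (1973). Some comments on $C_p$. \emph{Technometrics}, 15:661--675.
\bibitem[Mourtada(2022)]{Mourtada} Mourtada, J. (2022). Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. \emph{Ann. Statist.}, 50:2157--2178.
\bibitem[Neumann and Leucht(2025)]{Neumann} Neumann, M. H. and Leucht, A. (2025). Trend estimation for time series with polynomial-tailed noise. arXiv:2502.08280.
\bibitem[Oliveira(2016)]{Oliveira} Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probab. Theory Related Fields}, 166:1175--1194.
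\bibitem[Peng(2025)]{Peng25} Peng, J. (2025). Mallows-type model averaging: Non-asymptotic analysis and all-subset combination. arXiv:2505.02637.
\bibitem[Peng(2026)]{Peng26} Peng, J. (2026). Optimal rates for aggregation of affine estimators. arXiv:2609.07166.
\bibitem[Rudelson and Vershynin(2015)]{RV} Rudelson, M. and Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. \emph{Int. Math. Res. Not.}, 2015:9594--9617.
\bibitem[Tropp(2015)]{Tropp} Tropp, J. A. (2015). An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.}, 8:1--230.
\bibitem[Tsybakov(2003)]{Tsybakov} Tsybakov, A. B. (2003). Optimal rates of aggregation. In \emph{Learning Theory and Kernel Machines}, 303--313. Springer.
\bibitem[Wan et~al.(2010)]{Wan} Wan, A. T. K., Zhang, X. and Zou, G. (2010). Least squares model averaging by Mallows criterion. \emph{J. Econometrics}, 156:277--283.
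\bibitem[Zhang(2021)]{Zhang} Zhang, X. (2021). A new study on asymptotic optimality of least squares model averaging. \emph{Econometric Theory}, 37:388--407.
\end{thebibliography}

\end{document}
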